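# Proximity between optimal solutions in second-order conic integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the distance from the continuous optimum of a second-order conic integer program (IP) to the nearest *optimal* integer solution. Kocuk and Morán bounded the distance to the nearest *feasible* integer solution independently of the right-hand side when the recession cone is regular. We show that this does not extend to optimal solutions, and we find the growth rate when the feasible region is dilated by a factor $R$ and translated. We assume that the region is a full-dimensional intersection of a rational polyhedron with $m\ge1$ ellipsoids, paraboloids or hyperboloid branches, and that the continuous optimum is unique. The worst-case distance over translations then stays bounded if and only if a certain tangent space at the optimum is rational. For rational data it equals $R^{\gamma+o(1)}$ whenever it is unbounded, for an explicit rational number $\gamma\le (m-1)/(2m-1)$. For every $m\ge2$, we construct an instance with integer data and a regular recession cone that attains this exponent along integer multiples of a single right-hand side. For one instance in three variables, improving $R^{1/3+o(1)}$ to $O(R^{1/3})$ is equivalent to proving that $\sqrt[3]{2}$ has bounded partial quotients.

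**Keywords** integer programming · conic programming · proximity · Diophantine approximation

**Mathematics Subject Classification (2020)** 90C10 · 90C25 · 11J87

## 1 Introduction

Given a closed convex set $\mathcal S\subseteq\mathbb R^n$ and a vector $\alpha\in\mathbb R^n$, we compare the integer program (IP)

$$\min\{\alpha^\top x: x\in\mathcal S\cap\mathbb Z^n\}\tag{1}$$

with its continuous relaxation

$$\min\{\alpha^\top x: x\in\mathcal S\}.\tag{2}$$

Suppose that (1) is solvable and that (2) has a unique optimal solution $\hat x$. Two distances are of interest:

- **Proximity to a feasible solution**: $\mathbf{Prox}(\mathcal S):=\min\{\|x-\hat x\|: x\in\mathcal S\cap\mathbb Z^n\}$.
- **Proximity to an optimal solution**: $\mathbf{Dist}(\mathcal S):=\min\{\|x-\hat x\|: x\text{ is optimal for (1)}\}$.

The first controls the integrality gap. The second is the radius within which one must search around $\hat x$ to solve (1) exactly. For linear IPs, both are bounded independently of the right-hand side.

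**Theorem 1 ([6])** *Let $\mathcal S=\{x:\mathrm Ax\ge\mathbf u\}$, where $\mathrm A$ is an integer matrix whose subdeterminants are at most $\Delta$ in absolute value. If (1) and (2) are solvable, then every optimal solution of (2) is within $\ell_\infty$-distance $n\Delta$ of an optimal solution of (1).*

Refinements appear in [1, 5, 8, 13, 14]. Nonlinear objectives have been studied in the separable convex case [10], the unconstrained convex quadratic case [15] and the concave quadratic case [7]. For $\ell_p$ balls, Ari and Hildebrand [2] confine an optimal solution to a boundary cap and show that listing this cap can take radius-dependent work.

The closest earlier work is that of Kocuk and Morán [12], who bound $\mathbf{Prox}$ for several classes of nonlinear sets. Their general result is the following.

**Theorem 2 ([12, Theorem 2])** *If the recession cone of $\mathcal S$ is regular (closed, pointed and full-dimensional), then $\mathbf{Prox}(\mathcal S)$ is bounded by a constant that depends only on this cone.*

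For a conic set $\mathcal S=\{x:\mathrm Ax-\mathbf u\in\mathbf K\}$, the constant is therefore independent of $\mathbf u$. Remark 1 of [12] states that such bounds can be turned into bounds between optimal solutions. We show that independence of $\mathbf u$ cannot survive this step in general, and we determine how much is lost.

Replacing $\mathbf u$ by $R\mathbf u+\mathrm Ap$ replaces $\mathcal S$ by $R\mathcal S+p$. We study

$$D(R):=\sup_{p\in\mathbb R^n}\mathbf{Dist}(R\mathcal S+p)\qquad(R\to\infty).$$

Our general results require Assumption 1 below: $\mathcal S$ is full-dimensional, $\hat x$ is unique, the linear constraints have rational normals, and each of the $m$ Lorentz cone constraints defines an ellipsoid, a paraboloid or a hyperboloid branch. The results are as follows.

- **An example with two constraints**: In Section 3, we give an IP in three variables with right-hand side $N\mathbf u$ and a regular recession cone. It has $\mathbf{Prox}\le3$ for all $N$, but $\mathbf{Dist}\ge N^{1/3}/13$ for infinitely many $N$.
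- **Proximity results for real data**: In Sections 4 and 5, we relate $D(R)$ to a tangent space $T$ at $\hat x$. If $T$ is rational, then $D(R)$ is bounded. Otherwise it is at least of order $R^{1/(n+1)}$ along a sequence.
- **The exact exponent for rational data**: In Section 6, we give a formula for the growth exponent of $D(R)$ and show that it is at most $(m-1)/(2m-1)$.
- **A matching construction**: In Section 7, we attain this exponent for every $m\ge2$, with integer data, a regular recession cone and no translation.

Thus the largest exponents for $m=1,2,3,4,\dots$ are $0,\frac13,\frac25,\frac37,\dots$.

**Remark 1** Two comments on scope and method are in order.

- **Constants.** We treat pure integer programs, and our constants depend on $\mathcal S$ and $\alpha$. Those in Section 6 are ineffective. Appendix A shows that the bound $(m-1)/(2m-1)$ can fail for irrational data or for other Lorentz cone constraints.
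- **Tools.** Bárány and Larman [3] applied the flatness theorem to lattice-free caps of a large ball, and Celaya et al. [5] relate flatness and proximity for linear IPs. The way we extract an approximation exponent from the Subspace Theorem is classical [17].

## 2 Preliminaries

### 2.1 Definitions and notation

The norm $\|\cdot\|$ is Euclidean, and $|a|_{\mathbb Z}$ is the distance from $a\in\mathbb R$ to the nearest integer. A subspace is *rational* if it is spanned by rational vectors. The letter $C$ denotes positive constants that may change from line to line and never depend on $R$ or $p$.

### 2.2 Curved constraints and the critical subspace

**Definition 1** The Lorentz cone constraint $\|Ax-b\|\le c^\top x-d$ is *curved* if the matrix $\begin{bmatrix}A&b\\ c^\top&d\end{bmatrix}$ has rank $n+1$.

The full-dimensional sets defined by one curved constraint are the ellipsoids, the paraboloids and the branches of two-sheet hyperboloids. Cones and cylinders are excluded.

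**Assumption 1** *The set $\mathcal S$ is defined by $m\ge1$ curved constraints and finitely many linear inequalities with nonzero rational coefficient vectors. It has nonempty interior, and (2) has a unique optimal solution $\hat x$.*

Write the constraints as $\varphi_i(x)\le0$, where $\varphi_i$ is affine or has the form $\|Ax-b\|-c^\top x+d$. Let $I=\{i:\varphi_i(\hat x)=0\}$. For $i\in I$, put $a_i=\nabla\varphi_i(\hat x)$, which exists by Lemma 1 below.

**Definition 2** The *critical subspace* $T$ is the linear span of the cone

$$\mathcal C=\{v:\ \alpha^\top v=0,\ a_i^\top v\le0\text{ for }i\in I\}.$$

When the $a_i$ are linearly independent and have positive Lagrange multipliers, $T$ is the tangent space to the intersection of the active constraint surfaces. We do not assume this.

We write $x=x_T+x_\perp$ with $x_T\in T$ and $x_\perp\in T^\perp$. Let $V$ be the smallest rational subspace containing $T$, and put

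$$\mathcal Z=\{q\in\mathbb Z^n:q_T\ne0\},\qquad k(W)=\dim(W\cap T^\perp)\ \text{ for a subspace }W.$$

By the minimality of $V$,

$$\text{every rational vector orthogonal to }T\text{ is orthogonal to }V.\tag{3}$$

In particular, every nonzero integer vector in $V$ belongs to $\mathcal Z$.

### 2.3 Lattices and Diophantine approximation

**Fact 1 (Flatness theorem, see [11])** *Let $\Lambda$ be a full-rank lattice in a Euclidean space $E$, and let $B\subseteq E$ be a convex body disjoint from $\Lambda$. Then there is a nonzero $\phi\in E$ such that $\phi^\top x\in\mathbb Z$ on $\Lambda$ and $\max_B\phi^\top x-\min_B\phi^\top x$ is bounded by a constant depending only on $\dim E$.*

**Fact 2 (Subspace Theorem [17])** *Let $L_1,\dots,L_w$ be linearly independent linear forms on $\mathbb R^w$ with real algebraic coefficients, and let $\epsilon>0$. The nonzero $q\in\mathbb Z^w$ with $\prod_i|L_i(q)|<\|q\|^{-\epsilon}$ lie in finitely many proper rational subspaces.*

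**Fact 3 ([16])** *Let $1,\theta_1,\dots,\theta_k$ be real algebraic numbers that are linearly independent over $\mathbb Q$. For every $\epsilon>0$ there is $C$ such that, for all nonzero $a\in\mathbb Z$ and all nonzero $q\in\mathbb Z^k$,*

$$\max_j|a\theta_j|_{\mathbb Z}\ge |a|^{-1/k-\epsilon}/C,\qquad |q^\top\theta|_{\mathbb Z}\ge\|q\|^{-k-\epsilon}/C.$$

## 3 An illustrative example with two Lorentz cone constraints

In the next example, the slice of the feasible region at the optimal integer level is a long thin lens with an irrational axis. The lens contains integer points, but only far from its center.

**Example 1** For a positive integer $N$, write $s=2x_1-N$ and consider

$$\min_{x\in\mathbb Z^3}\big\{x_3:\ \|(s,\,x_2-N,\,N)\|\le x_3-s,\ \ \|(s,\,x_2+N,\,N)\|\le x_3+s\big\}.$$

Both constraints are curved, and $N$ enters only through the right-hand side. The recession cone $\{x:x_3\ge\|(2x_1,x_2)\|+2|x_1|\}$ is regular, so Theorem 2 applies.

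The constraints say that $x_3\ge F(s,x_2)$ for a strictly convex function $F$. Convexity of the norm and concavity of the square root give

$$\Big|s-\frac{x_2}{\sqrt2}\Big|\ \le\ F(s,x_2)-\sqrt2N\ \le\ \Big|s-\frac{x_2}{\sqrt2}\Big|+\frac{s^2+x_2^2}{2\sqrt2N}.\tag{4}$$

Hence $\hat x=(N/2,0,\sqrt2N)$. Taking $s\in\{0,1\}$ and $x_2=0$ shows that $\mathbf{Prox}\le3$.

Let $P,Q$ be any of the infinitely many positive solutions of $P^2-2Q^2=-1$ with $Q\ge5$. Then $Q$ is odd, and $\eta=\sqrt2Q-P$ lies in $[\frac1{3Q},\frac1{2Q}]$. As $j$ runs through the odd integers from $2Q^2+1$ to $2Q^2+4Q+1$, the number $j\eta$ increases by at least $4/3$, in steps of at most $1/Q$. Since $\sqrt2jQ\equiv j\eta\pmod 1$, one of the odd numbers $N=jQ$ satisfies

$$2Q^3\le N\le3Q^3,\qquad \frac1Q\le\lceil\sqrt2N\rceil-\sqrt2N\le\frac2Q.$$

At $(s,x_2)=(Q,P)$, the right side of (4) is at most $1/Q$. The optimal value of the IP is therefore $\lceil\sqrt2N\rceil$. By the left side of (4), every optimal solution $x$ has $|\sqrt2s-x_2|\le2\sqrt2/Q$. Since $s$ is odd,

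$$1\le|2s^2-x_2^2|\le\frac{2\sqrt2}{Q}\,\big|2\sqrt2(x_1-N/2)+x_2\big|\le\frac{6\sqrt2}{Q}\|x-\hat x\|.$$

Thus $\mathbf{Dist}\ge N^{1/3}/13$ for infinitely many $N$.

## 4 Structural results near the continuous optimum

**Lemma 1** *Let $\varphi(x)=\|Ax-b\|-c^\top x+d$ define a curved constraint, and let $\varphi(\hat x)=0$. Then $g=e^{\varphi}-1$ is convex, is smooth near $\hat x$, and has a positive definite Hessian at $\hat x$.*

*Proof* Convexity is clear. If $A\hat x=b$, then also $c^\top\hat x=d$, contrary to the rank condition. So $\varphi$ is smooth near $\hat x$, and $\nabla^2g=\nabla^2\varphi+\nabla\varphi\nabla\varphi^\top$ at $\hat x$.

Suppose this quadratic form vanishes at $v$. Its first term gives $Av=t(A\hat x-b)$ for some $t$, and its second then gives $c^\top v=t(c^\top\hat x-d)$. Thus $(v-t\hat x,t)$ is in the kernel of the matrix in Definition 1, and $v=0$. □

Assumption 1 is in force from here through Section 6. Put $g_i=e^{\varphi_i}-1$ for curved constraints and $g_i=\varphi_i$ for linear ones, so that $\nabla g_i(\hat x)=a_i$ for $i\in I$.

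Translating $\mathcal S$ changes neither $D(R)$ nor $T$, so in Sections 4 and 5 we take $\hat x=0$. Fix an interior point $x_0$ of $\mathcal S$. Each $a_i$ is nonzero, since otherwise Lemma 1 would make $\mathcal S$ a single point. By convexity,

$$a_i^\top x\le0\quad(x\in\mathcal S),\qquad a_i^\top x_0<0\qquad\text{for all }i\in I.\tag{5}$$

**Lemma 2** *There are a set $J\subseteq I$, numbers $\lambda_i>0$ for $i\in J$, and a vector $v_0\in\mathcal C$ such that:*

*(i) $\alpha=-\sum_{i\in J}\lambda_ia_i$, the vectors $a_i$ with $i\in J$ span $T^\perp$, and $a_i^\top v_0<0$ for $i\in I\setminus J$.*

*(ii) If $T\ne\{0\}$, then $J$ contains a curved constraint.*

*(iii) If $T\ne\{0\}$ and $\alpha$ is rational, then $k(V)=\dim V-\dim T\le\min\{m-1,n-2\}$.*

*Proof* (i) The linear program $\min\{\alpha^\top v:a_i^\top v\le0,\ i\in I\}$ has value zero. Otherwise, adding a small multiple of $x_0$ to a solution of negative value would give a feasible descent direction for (2). Its optimal set is therefore $\mathcal C$.

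By strict complementarity for linear programs [9], there are primal and dual optimal solutions $v_0,\lambda$ such that, for each $i$, exactly one of $\lambda_i>0$ and $a_i^\top v_0<0$ holds. Let $J$ be the support of $\lambda$. Then $\mathcal C$ is given by $a_i^\top v=0$ for $i\in J$ and $a_i^\top v\le0$ for $i\in I\setminus J$. Since $v_0$ satisfies these inequalities strictly, the equations define $T$.

(ii) We may take $v_0\ne0$. If all constraints in $J$ were linear, then small positive multiples of $v_0$ would also be optimal for (2).

(iii) The space $V\cap T^\perp$ is spanned by the projections onto $V$ of the $a_i$ with $i\in J$. By (3), the linear constraints and $\alpha$ project to zero. At most $m$ projections remain, and by (i) and (ii) they satisfy a nontrivial linear relation. Hence $k(V)\le m-1$. Also $V\subseteq\alpha^\perp$ and $\dim T\ge1$, so $k(V)\le n-2$. □

**Lemma 3** *There is $C$ such that every $x\in R\mathcal S$ with $\alpha^\top x\le R/C$ satisfies*

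$$\|x_\perp\|+\|x\|^2/R\le C\,\alpha^\top x.$$

*Proof* By scaling, take $R=1$. Let $x\in\mathcal S$ with $\|x\|\le r$, where $r>0$ is small and fixed. By (5) and Lemma 2(i),

$$\|x_\perp\|\le C\sum_{i\in J}|a_i^\top x|\le C\alpha^\top x.$$

If $T=\{0\}$, this also bounds $\|x\|^2$. Otherwise a curved $i\in J$ gives $0\ge g_i(x)\ge a_i^\top x+\|x\|^2/C$, so again $\|x\|^2\le C\alpha^\top x$. Finally, by convexity, every $x\in\mathcal S$ with $\|x\|\ge r$ has $\alpha^\top x\ge r^2/C$. □

Translating the feasible region is equivalent to replacing $\mathbb Z^n$ by a coset $\Gamma$. The sets $R\mathcal S$ increase with $R$, so for large $R$ they all contain one fixed closed ball of radius $\sqrt n/2$. This ball meets every coset. By Lemma 3, the problem $\min\{\alpha^\top x:x\in R\mathcal S\cap\Gamma\}$ is then solvable, and each optimal solution $z$ satisfies

$$\alpha^\top z\le C,\qquad\|z_\perp\|\le C,\qquad\|z\|\le C\sqrt R.\tag{6}$$

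So the integrality gap is bounded, and this alone gives $D(R)=O(\sqrt R)$.

## 5 Proximity results for real data

### 5.1 Lower and upper bounds

**Theorem 3** *Under Assumption 1, there is $C$ such that, for all sufficiently large $R$,*

$$\frac1C\sup_{q\in\mathcal Z}\min\Big\{\frac1{\|q_T\|},\frac{R\|q_T\|}{\|q\|}\Big\}\ \le\ D(R)\ \le\ C+C\sup_{q\in\mathcal Z}\min\Big\{\frac1{\|q_T\|},\sqrt{\frac R{\|q\|}}\Big\}.$$

*A supremum over the empty set is zero.*

*Proof* If $T=\{0\}$, the claim follows from (6). Assume $T\ne\{0\}$. In each part, $\epsilon\in(0,1)$ is a small number depending only on $\mathcal S$ and $\alpha$. Until it is fixed, the constants $C$ do not depend on it. They never depend on $q$.

*Lower bound.* Let $q\in\mathcal Z$ and $\rho=\epsilon\min\{1/\|q_T\|,\ R\|q_T\|/\|q\|\}$. Then

$$\rho\|q_T\|\le\epsilon,\qquad \|q\|\rho^2/R\le\epsilon\rho\|q_T\|,\qquad\rho^2\le R.\tag{7}$$

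Fix a basis of $T$ consisting of unit vectors in $\mathcal C$. One of them, say $v$, satisfies $|q^\top v|\ge c_1\|q_T\|$, where $c_1>0$ depends only on the basis. Put

$$z=\rho v+K(\rho^2/R)\,x_0,$$

where $K$ is a large constant. For large $R$ we have $\|z\|\le2\rho$, so $z/R$ is near the origin. For $i\in I$,

$$Rg_i(z/R)\le a_i^\top z+C\|z\|^2/R\le(Ka_i^\top x_0+4C)\rho^2/R.$$

Here $C$ is independent of $K$, so by (5) we can fix $K$ such that $z\in R\mathcal S$.

Take $\Gamma=z+\mathbb Z^n$, and let $x$ be any optimal solution over $R\mathcal S\cap\Gamma$. Since $\alpha^\top x\le\alpha^\top z\le C\rho^2/R$, Lemma 3 gives $\|x_\perp\|\le C\rho^2/R$ and $\|x\|\le C\rho$. The same bounds hold for $z$. By (7), $|q^\top(x-z)|\le C\epsilon<1$. This number is an integer, so $q^\top x=q^\top z$. Using (7) again,

$$\|q_T\|\,\|x\|\ge|q^\top z|-|q^\top x_\perp|\ge(c_1-C\epsilon)\rho\|q_T\|.$$

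For small $\epsilon$, every optimal solution therefore has norm at least $c_1\rho/2$.

*Upper bound.* Fix a coset $\Gamma$, let $z$ be an optimal solution of least norm, and put $\rho=\|z\|$. We may assume that $\rho$ exceeds a large constant depending on $\epsilon$. Define

$$B=\{v\in V:\ \|v_T\|\le\epsilon^2\rho,\ \|v_\perp\|\le\epsilon^2\rho^2/R\}.$$

For $v\in B$, consider

$$x=z-\tfrac12z_T+\epsilon\rho v_0+v\ \in\ z+V.$$

By (6), $\|x-z/2-\epsilon\rho v_0\|\le2\epsilon^2\rho$, so $\|x\|<\rho$. We claim that $x\in R\mathcal S$. The inactive constraints hold because $x/R$ is near the origin. For the active ones there are three cases.

*Case 1: $i\in I\setminus J$.* By (5), (6) and Lemma 2(i),

$$Rg_i(x/R)\le a_i^\top x+C\le\epsilon\rho\,a_i^\top v_0+C\epsilon^2\rho+C<0.$$

*Case 2: $i\in J$ is linear.* By (3), $a_i$ is orthogonal to $V$, so the constraint has the same value at $x$ and at $z$.

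*Case 3: $i\in J$ is curved.* Let $H_i=\nabla^2g_i(0)$, which is positive definite. Taylor's formula gives

$$\begin{aligned}Rg_i(x/R)-Rg_i(z/R)&=a_i^\top v_\perp+\frac{x^\top H_ix-z^\top H_iz}{2R}+O(\rho^3/R^2)\\&\le-\frac{3\,z^\top H_iz}{8R}+C(\epsilon+R^{-1/2})\frac{\rho^2}R<0.\end{aligned}$$

This proves the claim, and we now fix $\epsilon$.

Let $v^*$ minimize $\alpha^\top v$ over $B$. Since $B$ is symmetric, $\alpha^\top v\le0$ on $B'=(v^*+B)/2\subseteq B$. For $v\in B'$, the point $x$ is feasible, is no worse than $z$, and has smaller norm. It therefore cannot belong to $\Gamma$. So a translate of $B/2$ in $V$ misses the lattice $\Lambda=\mathbb Z^n\cap V$. Fact 1 gives a nonzero $\phi\in V$, integral on $\Lambda$, with

$$\rho\|\phi_T\|+(\rho^2/R)\|\phi_\perp\|\le C.$$

Extend a fixed basis of $\Lambda$ to a basis of $\mathbb Z^n$. Let $q$ be the linear form that agrees with $\phi$ on $\Lambda$ and vanishes on the added basis vectors. Then $q\in\mathbb Z^n$, $q_T=\phi_T$ and $\|q\|\le C\|\phi\|$. Since $q$ is not orthogonal to $V$, (3) gives $q\in\mathcal Z$. Finally, $\|q_T\|\le C/\rho$ and $\|q\|\le C(1/\rho+R/\rho^2)\le CR/\rho^2$. These two inequalities give the required bound on $\rho$. □

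### 5.2 When a given growth rate holds

**Corollary 1** *Under Assumption 1, the following hold.*

*(i) For each $\omega\ge0$, we have $D(R)=O(R^{\omega/(2\omega+1)})$ if and only if $\inf_{q\in\mathcal Z}\|q\|^\omega\|q_T\|>0$.*

*(ii) If $T$ is rational, then $D(R)=O(1)$. Otherwise $D(R)\ge R^{1/(n+1)}/C$ along a sequence $R\to\infty$.*

*(iii) If $\alpha$ is rational, and $m=1$ or $n\le2$, then $D(R)=O(1)$.*

*Proof* (i) If the infimum is positive, apply the upper bound of Theorem 3. Use the first term of the minimum when $\|q\|\le R^{1/(2\omega+1)}$ and the second term otherwise.

For the converse, let $q\in\mathcal Z$ have $\|q_T\|$ small, and put $R=\|q\|/\|q_T\|^2$. The lower bound of Theorem 3 gives

$$\frac{D(R)}{R^{\omega/(2\omega+1)}}\ge\frac1C\big(\|q\|^\omega\|q_T\|\big)^{-1/(2\omega+1)}.\tag{8}$$

If $\|q\|^\omega\|q_T\|\to0$, then $R\to\infty$ and this ratio is unbounded.

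(ii) If $T$ is rational, then the projection onto $T$ is a rational matrix, so (i) applies with $\omega=0$.

For the other case, let $W\subseteq V$ be any nonzero rational subspace, and put $k=k(W)$ and $r=\dim W-k$. By (3), $r\ge1$. For $H\ge1$, take the product of a ball of radius $CH$ in $W\cap T^\perp$ and a ball of radius $CH^{-k/r}$ in its orthogonal complement within $W$. Its volume does not depend on $H$. For large $C$, Minkowski's convex body theorem gives

$$q\in\mathcal Z\quad\text{with}\quad\|q\|\le CH,\qquad\|q_T\|\le CH^{-k/r}.\tag{9}$$

If $T$ is irrational, then $W=V$ has $k/r\ge1/(n-1)$. Let $H\to\infty$ and apply (8) with $\omega=1/(n-1)$.

(iii) By Lemma 2(iii), $T=\{0\}$ or $T=V$, so $T$ is rational. □

In Example 1, $T$ is spanned by $(1,2\sqrt2,0)$. For $q\in\mathcal Z$ we have $|q_1^2-8q_2^2|\ge1$, so (i) holds with $\omega=1$. The order $N^{1/3}$ found there is therefore exact. By (iii), an example under Assumption 1 with a rational objective cannot have fewer variables or fewer Lorentz cone constraints.

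## 6 Proximity results for rational data

We allow algebraic data, since the proof is the same. By Corollary 1(ii), only irrational $T$ remains to be considered.

**Theorem 4** *Suppose that Assumption 1 holds, that $\alpha$ and all constraint data are real algebraic, and that $T$ is irrational. Then $D(R)=R^{\gamma+o(1)}$ as $R\to\infty$, where*

$$\gamma=\max\Big\{\frac{k(W)}{k(W)+\dim W}:\ W\subseteq V\text{ a nonzero rational subspace}\Big\}.$$

*If moreover $\alpha$ is rational, then*

$$\gamma\le\min\Big\{\frac{m-1}{2m-1},\ \frac{n-2}{2n-3}\Big\}.$$

*Proof* The singleton $\{\hat x\}$ is a semialgebraic set defined over the real algebraic numbers, so $\hat x$ is algebraic. The vectors $a_i$ and the projection onto $T$ are then algebraic too. Let $\omega$ be the maximum of $k(W)/(\dim W-k(W))$ over the same subspaces $W$, so that $\gamma=\omega/(2\omega+1)$. Fix $\epsilon>0$. We first prove that

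$$\inf_{q\in\mathcal Z}\|q\|^{\omega+\epsilon}\|q_T\|>0.\tag{10}$$

The projection onto $V$ is a rational matrix. It preserves $q_T$ and does not increase $\|q\|$. It therefore suffices to treat nonzero integer vectors in $V$. We prove the bound for the nonzero integer vectors in each rational subspace $W\subseteq V$, by induction on $\dim W$. There is nothing to prove for $W=\{0\}$.

Let $k=k(W)$ and $r=\dim W-k\ge1$. The map $q\mapsto q_T$ has rank $r$ on $W$. Choose $r$ of its coordinates that are independent on $W$, and complete them with $k$ rational forms to a basis of the linear forms on $W$. If $\|q\|^{\omega+\epsilon}\|q_T\|\le1$, then the product of these forms at $q$ has absolute value at most

$$C\|q\|^{k-r(\omega+\epsilon)}\le C\|q\|^{-\epsilon}.$$

Apply Fact 2 with $\epsilon/2$, in a basis of $W\cap\mathbb Z^n$. All but finitely many such $q$ lie in finitely many proper rational subspaces of $W$, where the induction hypothesis applies. The finitely many others have $q_T\ne0$. This proves (10), and Corollary 1(i) gives $D(R)\le R^{\gamma+o(1)}$.

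For the lower bound, put $H=R^{1/(2\omega+1)}$ and take $q$ from (9) for a subspace $W$ attaining $\omega$. By (9) and (10),

$$\frac1{\|q_T\|}\ge\frac{H^\omega}C,\qquad\frac{R\|q_T\|}{\|q\|}\ge\frac{RH^{-1-\omega-\epsilon}}C=\frac{H^{\omega-\epsilon}}C.$$

Theorem 3 now gives $D(R)\ge R^{\gamma-o(1)}$.

Finally, $\omega\le k(V)$. If $\alpha$ is rational, then $k(V)\le\min\{m-1,n-2\}$ by Lemma 2(iii), which gives the last assertion. □

For example, with rational data and two curved constraints, $D(R)$ is either bounded or has one of the exponents $\frac13,\frac14,\dots,\frac1n$.

## 7 A second-order conic IP with the largest exponent

Fix $m\ge2$, and put $k=m-1$ and $n=m+1$. Choose distinct primes $p_1,\dots,p_k$, and let $\theta_j=\sqrt{p_j}$. Put $\chi_1=1$ and $\chi_j=-1$ for $j\ge2$. We take $p_1$ so large that

$$\vartheta:=\sum_{j=1}^k\chi_j\theta_j>0.$$

The numbers $1,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$ [4]. We will build $m$ rational hyperboloids whose common tangent direction at the optimum is $(1,\theta_1,\dots,\theta_k,0)$.

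### 7.1 Preliminary results

Write $x=(s,y_1,\dots,y_k,t)$. The objective is to minimize $t$. For a parameter $N$, put

$$\sigma=s-N/2,\qquad\ell_j=y_j-\theta_j(N+\sigma).$$

**Lemma 4** *There is a set $\mathcal S\subseteq\mathbb R^n$, defined by $m$ curved constraints with integer data, with the following properties.*

*(i) Its recession cone is regular, and $\hat x=(\frac12,\theta_1,\dots,\theta_k,\vartheta)$ is the unique minimizer of $t$ over $\mathcal S$.*

*(ii) There is $C_1\ge1$ such that, for all $N>0$, every $x\in N\mathcal S$ satisfies $\max_j|\ell_j|\le C_1(t-N\vartheta)$.*

*(iii) With the same $C_1$, a point $x$ belongs to $N\mathcal S$ whenever $y_1\ge0$ and*

$$t-N\vartheta\ge C_1\big(\max_j|\ell_j|+\|x-N\hat x\|^2/N\big).$$

*Proof* Put $\zeta=\sum_j\chi_jy_j-t$. Then $(\sigma,\zeta,y,N)$ are rational linear coordinates on the space of pairs $(x,N)$. For $\kappa\in\mathbb R^k_{>0}$ and an integer $K$, define the quadratic form

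$$F_\kappa(x,N)=\zeta N-t\sigma+\sum_j\chi_j\kappa_j\big(p_j(N+\sigma)^2-y_j^2\big)+K(\sigma^2+\zeta^2).$$

At $\kappa_j=1/(2\theta_j)$, we have $\sum_j\chi_j\kappa_jp_j=\vartheta/2>0$. Choose a simplex with rational vertices $\kappa^1,\dots,\kappa^m\in\mathbb R^k_{>0}$ that contains this point in its interior. Take it so small that $\sum_j\chi_j\kappa_jp_j>0$ at each vertex.

*The constraints.* Let $\kappa$ be a vertex. On the subspace $\sigma=\zeta=y_1=0$, the form is

$$\Big(\sum_j\chi_j\kappa_jp_j\Big)N^2+\sum_{j\ge2}\kappa_jy_j^2,$$

which is positive definite. For large $K$, a Schur complement shows that $F_\kappa$ is positive definite on the hyperplane $y_1=0$. Fix one such $K$ for all vertices.

Let $w$ be the vector with $y_1=t=1$ and all other entries zero. Then $F_\kappa(w,0)=-\kappa_1<0$. Completing the square therefore gives

$$F_\kappa=P(\xi+y_1\xi_0)-\mu y_1^2.$$

Here $\xi$ lists the $n$ coordinates other than $y_1$, the form $P$ is positive definite, $\mu>0$, and all coefficients are rational.

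The form $P/\mu$ can be diagonalized over $\mathbb Q$, and every positive rational is a sum of rational squares. So $P/\mu$ is a sum of squares of rational linear forms. After clearing denominators, the conditions $F_\kappa\le0$ and $y_1\ge0$ become one constraint

$$\|Ax-Nb\|\le c_0y_1$$

with integer $A$, $b$ and $c_0>0$. It is curved, because $Ax-Nb=0$ and $y_1=0$ force $\xi=0$.

Let $\mathcal S$ be the intersection of these $m$ constraints at $N=1$. For general $N>0$ they define $N\mathcal S$. The vector $w$ satisfies all of them strictly at $N=0$, so the recession cone is full-dimensional. It is pointed by the rank condition.

*The optimum.* We have $F_\kappa(\hat x,1)=0$. Expanding the form at $N(\hat x,1)$ gives

$$F_\kappa(x,N)=N\Big(\sum_j\beta_j\ell_j-(t-N\vartheta)\Big)+F_\kappa(x-N\hat x,0),\qquad\beta_j=\chi_j(1-2\kappa_j\theta_j).\tag{11}$$

This proves (iii) for large $C_1$.

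Since $\hat y_1>0$, the gradient of each Lorentz cone constraint at $N\hat x$ is a positive multiple of that of $F_\kappa$. By convexity and (11), every $x\in N\mathcal S$ satisfies

$$\sum_j\beta^i_j\ell_j\le t-N\vartheta\qquad(i=1,\dots,m),$$

where $\beta^i$ corresponds to $\kappa^i$. By Lemma 1, these inequalities are strict unless $x=N\hat x$. The vectors $\beta^1,\dots,\beta^m$ are the vertices of a simplex with the origin in its interior. This proves (ii) for large $C_1$. It also shows that $t>N\vartheta$ unless $x=N\hat x$, which completes (i). □

**Lemma 5** *Fix $\epsilon\in(0,1)$ and $L\ge1$. For all sufficiently small $\delta>0$, the following hold.*

*(i) If $a$ is a nonzero integer with $\max_j|a\theta_j|_{\mathbb Z}\le L\delta$, then $|a|\ge\delta^{-k+\epsilon}$.*

*(ii) For every $\tau\in\mathbb R^k$, every closed interval of length $\delta^{-k-\epsilon}$ contains an even integer $a$ with $\max_j|a\theta_j-\tau_j|_{\mathbb Z}\le\delta/L$.*

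*Proof* Part (i) follows from the first inequality in Fact 3, used with a sufficiently small parameter.

If (ii) fails, consider the pairs $(a',y)$ with $2a'$ in the interval and $|2a'\theta_j-y_j-\tau_j|\le\delta/L$ for all $j$. They form a parallelepiped with no integer point. Fact 1 gives a nonzero integer vector $(q_0,q)$ with

$$\delta^{-k-\epsilon}|q_0+2q^\top\theta|+\delta\|q\|\le C.$$

For small $\delta$, this forces $q\ne0$. Fact 3 then gives $|q_0+2q^\top\theta|\ge\delta^{k+\epsilon/2}/C$, which is a contradiction for small $\delta$. □

### 7.2 Main result

**Theorem 5** *For every $m\ge2$, there is a set $\mathcal S\subseteq\mathbb R^{m+1}$, defined by $m$ curved Lorentz cone constraints with integer data, that has a regular recession cone and satisfies Assumption 1 for the objective $x_{m+1}$. As $N$ ranges over the positive integers, $\mathbf{Prox}(N\mathcal S)$ and the integrality gap are bounded, whereas*

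$$\limsup_{N\to\infty}\frac{\log\mathbf{Dist}(N\mathcal S)}{\log N}=\frac{m-1}{2m-1}.$$

*Proof* Take $\mathcal S$ from Lemma 4. It has nonempty interior because its recession cone does, so Assumption 1 holds. Theorem 2 bounds $\mathbf{Prox}$, and hence the integrality gap. Corollary 1(ii) and Theorem 4 give the upper bound on the limit superior.

For the lower bound, fix $\epsilon\in(0,1)$, let $L=6C_1+6+k$, and let $\delta>0$ be small. Put $M=\delta^{-2k-1-3\epsilon}$.

*Choice of the right-hand side.* Apply Lemma 5(ii) to the even integer $N-1$. It gives an odd $N\in[M,2M]$ with

$$|N\theta_1+2\delta|_{\mathbb Z}\le\delta/k,\qquad|N\theta_j|_{\mathbb Z}\le\delta/k\quad(j\ge2).\tag{12}$$

Summing with the signs $\chi_j$ gives $\delta\le\lceil N\vartheta\rceil-N\vartheta\le3\delta$.

*The optimal value.* Apply Lemma 5(ii) again, this time to $\sigma-\frac12$. It gives $\sigma\in\frac12+\mathbb Z$ with

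$$0<\sigma\le\delta^{-k-\epsilon}+\tfrac12,\qquad\max_j|\theta_j(N+\sigma)|_{\mathbb Z}\le\frac{\delta}{2C_1}.$$

Put $s=\sigma+N/2$, which is an integer because $N$ is odd. Let $y_j$ be the integer nearest to $\theta_j(N+\sigma)$, and let $t=\lceil N\vartheta\rceil$. This integer point has $y_1\ge0$, $C_1\max_j|\ell_j|\le\delta/2$, and

$$\|x-N\hat x\|^2/N=O(\delta^{-2k-2\epsilon}/M)=O(\delta^{1+\epsilon}).$$

By Lemma 4(iii), it is feasible for small $\delta$. The optimal value of the IP is therefore $\lceil N\vartheta\rceil$.

*All optimal solutions are far from $N\hat x$.* Now let $x$ be any optimal integer solution, with its own values of $\sigma$ and $\ell_j$. Lemma 4(ii) gives $|\ell_j|\le3C_1\delta$. Together with (12), this yields

$$|2\sigma\theta_j|_{\mathbb Z}\le(6C_1+6)\delta\qquad(j=1,\dots,k).$$

The integer $2\sigma=2s-N$ is odd, and so it is nonzero. By Lemma 5(i),

$$\|x-N\hat x\|\ge|\sigma|\ge\tfrac12\delta^{-k+\epsilon}\ge\tfrac12(N/2)^{(k-\epsilon)/(2k+1+3\epsilon)}.$$

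Let $\delta\to0$ and then $\epsilon\to0$. Since $k=m-1$, the theorem follows. □

## A Additional examples

The first example shows that removing the term $o(1)$ from Theorem 4 would settle an open problem in number theory.

**Example 2** Let $\theta=\sqrt[3]2$, and maximize $x_1$ over the intersection of the two paraboloids

$$x_1^2+x_1x_3+x_3^2\le x_2,\qquad x_2^2+x_3^2\le2x_1+4x_3.$$

Both can be written as curved constraints with integer data, and $(\frac12,\frac12,0)$ is an interior point. At $\hat x=(\theta,\theta^2,0)$, both are active, with outer normals $\nu_1=(2\theta,-1,\theta)$ and $\nu_2=(-2,2\theta^2,-4)$. Since $2\theta^2\nu_1+\nu_2=(6,0,0)$, the point $\hat x$ is the unique optimum, and $T$ is spanned by $(0,\theta,1)$.

Theorem 4 gives $D(R)=R^{1/3+o(1)}$. By Corollary 1(i), $D(R)=O(R^{1/3})$ holds if and only if $\inf_{a\in\mathbb Z_{>0}}a|a\theta|_{\mathbb Z}>0$. This is equivalent to the continued fraction of $\sqrt[3]2$ having bounded partial quotients.

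The next two examples show what happens without rational data.

**Example 3** Let $\mathcal S$ be a ball in $\mathbb R^n$ with $n\ge2$, and let $\alpha\ne0$. Then $T=\alpha^\perp$. By Corollary 1(ii), $D(R)$ is bounded if and only if $\alpha$ is a multiple of a rational vector. In contrast, the bound in Theorem 1 holds for every real objective.

**Example 4** Let $\theta$ be irrational, with irrationality exponent $\mu\in[2,\infty]$. Let $\mathcal S\subseteq\mathbb R^3$ be the intersection of two balls with centers $\pm(1,\theta,0)$ and a common radius greater than $\sqrt{1+\theta^2}$. For the objective $x_3$, the space $T$ is spanned by $(\theta,-1,0)$. Corollary 1(i) and (6) give

$$\limsup_{R\to\infty}\frac{\log D(R)}{\log R}=\frac{\mu-1}{2\mu-1},$$

read as $\frac12$ when $\mu=\infty$. Every $\mu\in[2,\infty]$ occurs, so real right-hand sides produce every exponent in $[\frac13,\frac12]$.

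The last example shows that Theorem 4 needs the constraints to be curved.

**Example 5** Minimize $y_1+y_2+t$ subject to

$$\|(s,s)\|\le y_1,\qquad\|(2-s,2-s)\|\le y_2,\qquad(s-1)^2\le t.$$

These are three Lorentz cone constraints with integer data, none of them curved. The continuous optimum is unique and has $s=1$. For $R\ge1$, put $\rho=\sqrt{R/2}$, and take the coset of $\mathbb Z^4$ through

$$z=(s,y_1,y_2,t)=\big(R+\rho,\ \sqrt2(R+\rho),\ \sqrt2(R-\rho),\ \tfrac12\big)\in R\mathcal S.$$

Every feasible point of this coset has $y_1+y_2\ge2\sqrt2R$ and $t\ge\frac12$. So $z$ is optimal, and every optimal point has $y_1=\sqrt2s$. Since $\sqrt2$ is irrational, this forces $s=R+\rho$. Hence $D(R)\ge\sqrt{R/2}$, whereas three curved constraints with rational data allow only the exponent $\frac25$.

## References

1. I. Aliev, G. Averkov, W. Jones, and T. Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.
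2. C. Ari and R. Hildebrand. Integer maximization over $\ell_p$ balls: hardness and exact algorithms. arXiv:2609.15114, 2026.
3. I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312:167–181, 1998.
4. A. S. Besicovitch. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, 15:3–6, 1940.
5. M. Celaya, S. Kuhlmann, J. Paat, and R. Weismantel. Proximity and flatness bounds for linear integer optimization. arXiv:2211.14941, 2022.
6. W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34(3):251–264, 1986.
7. A. Del Pia and M. Ma. Proximity in concave integer quadratic programming. *Mathematical Programming*, 194:871–900, 2022.
8. F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1):1–14, 2019.
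9. A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.
10. D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.
11. R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.
12. B. Kocuk and D. A. Morán R. Proximity results in convex mixed-integer programming. arXiv:2501.00638. Our numbering refers to the version with this title; a later version is titled *On the integrality gap of convex mixed-integer programs*.
13. S. Kuhlmann and L. Xu. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052, 2026.
14. J. Paat, R. Weismantel, and S. Weltge. Distances between optimal solutions of mixed-integer programs. *Mathematical Programming*, 179:455–468, 2020.
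15. S. Sankaranarayanan. Best-response algorithms for integer convex quadratic simultaneous games. arXiv:2405.07119, 2024.
16. W. M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. *Acta Mathematica*, 125:189–201, 1970.
17. W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785. Springer, 1980.
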